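# Learning Deep Residual Softmax Networks from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Wang and Yin studied a regression problem that combines a softmax unit with a residual connection. Their algorithm treats one layer and must start very close to the optimum. We give a polynomial-time algorithm, with no warm start, for regression with a deep stack of multi-head softmax attention layers joined by residual connections.

The algorithm sees polynomially many Gaussian prompts of polynomial length, with one output token for each, and makes no queries. Under explicit non-degeneracy conditions, it finds the layer of every head and recovers all weights to accuracy $\epsilon$ in time polynomial in the dimension and in $\log(1/\epsilon)$. To our knowledge, this is the first polynomial-time guarantee for recovering a multi-layer softmax attention network from random examples.

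The proof differentiates the network with respect to the distribution of its tokens. In high Hermite degree, the gradient is essentially a plain sum over the heads of all layers, and the Hessian records which head precedes which.

## 1 Introduction

Softmax units and residual connections are two basic parts of a Transformer. Song, Wang and Yin proposed the following problem in order to study them together.

**Definition 1.1** (Soft-residual regression, [SWY23]). Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, minimize over $x\in\mathbb R^d$
$$\|\langle \exp(Ax)+Ax,\mathbf 1_n\rangle^{-1}(\exp(Ax)+Ax)-b\|_2^2 .$$

They give an approximate Newton method whose starting point must be exponentially close to the optimum, in terms of the norm bounds. They name multi-layer networks as a direction for future work. The underlying question is whether a deep network made of softmax units and residual connections can be fitted to data efficiently, from scratch. We study it for the form in which Transformers combine the two.

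**Definition 1.2** (Attention). For a prompt $X=(x_1,\dots,x_n)$ of tokens in $\mathbb R^d$ and $\Theta\in\mathbb R^{d\times d}$, let
$$\mathsf{Att}_\Theta(X)_i:=\frac{\sum_{j=1}^n \exp(x_i^\top\Theta x_j)\,x_j}{\sum_{j=1}^n \exp(x_i^\top\Theta x_j)} .$$

**Definition 1.3** (Deep residual softmax network). The network has $m$ heads $(\Theta_h,W_h)$, each a pair of $d\times d$ matrices, and a surjective layer map $\ell:[m]\to[L]$. Starting from $X^0=X$, it computes
$$x_i^{l}=x_i^{l-1}+\sum_{h:\ \ell(h)=l}W_h\,\mathsf{Att}_{\Theta_h}(X^{l-1})_i,\qquad l\in[L].$$
Its output is $F(X):=x_1^L$.

**Definition 1.4** (Deep soft-residual regression). We receive prompts $X_1,\dots,X_N$ with independent $\mathcal N(0,I_d)$ tokens, and labels $b_s=F(X_s)$ from an unknown network $F$. The goal is to minimize $\frac1N\sum_s\|\widehat F(X_s)-b_s\|_2^2$ over networks $\widehat F$, and to recover the weights of $F$.

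Chen and Li [CL25] learn one non-degenerate attention layer from random Boolean prompts in time $(dn)^{O(m^3)}$. They ask whether deeper architectures can be learned, even at bounded depth or with random weights. We answer this for attention-only networks on long Gaussian prompts.

**Theorem 1.5** (Informal version of Theorem 9.1). *Suppose $F$ is regular (Definition 3.2), and $n$ and $N$ are suitable polynomials in $d$. With high probability, one can find the layer map and all weights of $F$ to accuracy $\epsilon$ in time $(d\log(1/\epsilon))^{O(1)}$. The resulting network is $\epsilon$-close to $F$ on all bounded prompts of all lengths.*

Regularity is a deterministic condition. Its main requirements are that the heads be incoherent and have large stable rank, as in [CL25], and that the network amplify its input at most polynomially. Appendix A verifies it for randomly initialized query and key matrices of head dimension $d_0=d^{\Omega(1)}$. There the value matrices are arbitrary, subject to norm bounds. The cases covered include:

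- any constant depth, with $\sum_h\|W_h\|$ as large as $\sqrt{d_0}/100$;
- depth $O(\log d)$, with $O(1)$ heads per layer and $\|W_h\|=\Theta(1)$;
- any polynomial depth and number of heads, with $\sum_h\|W_h\|=O(\log d)$.

The theorem does not cover masks, normalization or feed-forward sublayers, and its exponents are large.

The idea is as follows. On a long Gaussian prompt the network is close to a linear map, which says little about the weights. The information lies in the influence of one token on another, which has order $1/n$. This influence travels along every increasing chain of heads, and all chains contribute at the same order in $n$.

We test the influence against a Hermite polynomial of degree $k$. Each further head in a chain then costs a factor $d^{-\Omega(k)}$. The residual connections give every head a chain of length one, so the heads of all layers survive and the longer chains are suppressed. The joint influence of two tokens then reveals the order of the heads. This yields a starting point from which a Newton-type iteration converges.

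**Roadmap.** Section 2 reviews earlier work and Section 3 gives definitions. Section 4 computes the gradient and Hessian for infinitely long prompts. Sections 5 and 6 show that finite samples estimate them. Section 7 recovers the heads and their layers, and Section 8 refines the estimate. Section 9 proves the main theorem and Section 10 concludes.

## 2 Related Work

**Residual Neural Networks.** Residual connections were popularized by [HZRS16]. The view of a residual network as a sum over paths appears in [VWB16] and, for attention, in [DCL21, ENO+21]. The interaction that we use to order the heads is called Q-composition in [ENO+21].

**Attention.** The closest work is [CL25]. Its theorem concerns one layer and Boolean tokens, and is not a special case of ours. Linear attention is learnable in polynomial time [Y+25].

More is known when the learner chooses the inputs. There are algorithms for one head [BSHK26], one layer [KK26] and one block [ZCD26], and extraction attacks on multi-layer Transformers [E26a, E26b, E27]. One device in that line is to query inputs of very large norm, on which normalized layers act in parallel; see [E26b]. We have no control over the inputs.

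Treating attention as a map on measures is standard [GLPR23], and it is known to act affinely on a Gaussian measure [CACP25, BB25]. Our normal form rests on this fact.

**Softmax Regression.** Softmax regression was introduced in [DLS23], and [SWY23] added the residual term. Both results are local and concern one layer.

**Convergence and Optimization.** Global convergence for a single softmax attention layer is studied in [GSB26]. For deep feed-forward networks, results on learning from examples include a fixed-parameter algorithm [CKM21], an approximation scheme for random networks of constant depth [DSV23a], and hardness for smoothed weights [DSV23b].

We borrow three classical tools. These are Hermite moments for learning networks [JSA15], the expansion of a statistic in its empirical measure [vM47], and the matrix pencil form of Prony's method [HS90], here with double nodes as in [Mou18].

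## 3 Preliminary

**Notations.** We write $|x|$ for the Euclidean norm and $x\cdot y=x^\top y$, without conjugation even for complex vectors. The vectors $e_j$ are the standard basis. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a polynomial map $f$, $\|f\|$ is the supremum of $|f|$ on the complex unit ball. Measures carry the total variation norm. The standard Gaussian measure is $\gamma$, and $x\sim\gamma$ inside expectations unless stated otherwise. We write $g\prec h$ if $\ell(g)<\ell(h)$.

We fix a constant $c\ge2$ and put $\alpha:=d^{-1/c}$. Three more integer constants are chosen in the following order, each large in terms of the earlier ones: an accuracy exponent $K$, a degree $k$, and a length exponent $c'$. We set $n=d^{c'}$ and $N=n^6$, and take $d$ large.

The symbol $\mathrm{poly}$ denotes a power of $d$ whose exponent depends **only on $c$**. In $\mathrm{poly}_k$ the exponent may also depend on $k$, but not on $c'$. Constants in $O(\cdot)$ may depend on all four constants. A quantity is *negligible* if it is $d^{-\omega(1)}$.

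### 3.1 Basic Definitions

**Definition 3.1** (Normal form). Put $M_0=I$. For $l\in[L]$ and $\ell(h)=l$, define
$$A_h:=M_{l-1}^\top\Theta_hM_{l-1},\qquad M_l:=M_{l-1}+\sum_{\ell(h)=l}W_hM_{l-1}A_h^\top,\qquad C_h:=M_l^{-1}W_hM_{l-1}.$$
Let $\lambda_l:=\sum_{\ell(h)=l}\|C_h\|$.

The matrix $M_l$ is the linear map that the first $l$ layers compute on an infinitely long Gaussian prompt.

**Definition 3.2** (Regular network). A network with $m\le d^c$ heads is *$c$-regular* if every $M_l$ is invertible and the following hold.

- **Scale.** $1/c\le\|A_h\|_F\le c$, $\ \|A_h\|\le\alpha$, and $\operatorname{tr}A_h\le c\log d$.
- **Incoherence.** $|\langle A_g,A_h\rangle|\le\alpha$ for $g\neq h$.
- **Growth.** $\|M_l\|,\|M_l^{-1}\|\le d^c$, and $\prod_l(1+\lambda_l)\le d^c$.
- **Coupling.** $\|W_h\|\ge d^{-c}$ for all $h$. If $\ell(h)\ge2$, then $\|\Theta_h^\top W_g\|\ge d^{-c}$ for some $g$ in layer $\ell(h)-1$.

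Definition 3.1 gives, for $\ell(h)=l$,
$$M_l^{-1}=\Big(I-\sum_{\ell(g)=l}C_gA_g^\top\Big)M_{l-1}^{-1},\qquad \Theta_h=M_{l-1}^{-\top}A_hM_{l-1}^{-1},\qquad W_h=M_lC_hM_{l-1}^{-1}.\tag{1}$$
Hence the tokens $\xi_i^l:=M_l^{-1}x_i^l$ satisfy
$$\xi^l_i=\xi_i^{l-1}+\sum_{\ell(h)=l}C_h\big(\mathsf{Att}_{A_h}(\xi^{l-1})_i-A_h^\top\xi_i^{l-1}\big),\qquad \xi^0=X.\tag{2}$$

**Definition 3.3** (Parameters). For $\beta=(M,(A_h,B_h)_{h\in[m]})$, put $C_h:=M^{-1}B_h$ and $F_\beta(X):=M\xi_1^L$, where $\xi^L$ is given by (2) with the true layer map. The unknown network is $F_{\beta^*}$, where $\beta^*$ has $M=M_L$ and $B_h=M_LC_h$. When $\beta$ varies, a star marks the true values. Let $\mathbb B(r)$ be the complex Euclidean ball of radius $r$ about $\beta^*$, and let
$$\Omega:=\{x\in\mathbb R^d:\ |x|\le2\sqrt d,\ \ |A_h^{*\top}x|\le3c\text{ for all }h\}.$$

The set $\Omega$ contains the real unit ball. We take $r=1/\mathrm{poly}$ so small that, for all $\beta\in\mathbb B(2r)$ and $z\in\Omega$,
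$$\|A_h\|\le2\alpha,\qquad \|M^{\pm1}\|\le2d^c,\qquad \prod_l(1+\lambda_l)\le2d^c,\qquad |(A_h-A_h^*)^\top z|\le1/d.\tag{3}$$

### 3.2 Basic Facts

For a polynomial $p$, let $\phi_p$ be obtained by replacing each monomial $\prod_jx_j^{a_j}$ by the product $\prod_j\mathrm{He}_{a_j}(x_j)$ of monic Hermite polynomials.

**Fact 3.4** (Gaussian identities). *For polynomials $p,f$ and $\theta\in\mathbb C^d$,*
$$\mathbb E\,\phi_p(\theta+x)=p(\theta),\qquad \mathbb E[f\phi_p]=\mathbb E[p(\partial)f],\qquad \mathbb E[e^{\theta\cdot x}f(x)]=e^{\theta\cdot\theta/2}\,\mathbb Ef(\theta+x).$$

**Fact 3.5** (Cauchy estimates).

- *Part 1. Suppose a holomorphic map between Banach spaces is bounded by $B$ on a ball of radius $r$. Then its $j$-th derivative is bounded by $B(2j/r)^j$ on the concentric ball of radius $r/2$.*
- *Part 2. If $f$ is a polynomial of bounded degree, its coefficients and the norms of its homogeneous parts are $O(\|f\|)$. If $f$ is homogeneous of degree $a$, then $\|D^jf(\theta)\|=O(\|f\|\,|\theta|^{a-j})$.*

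**Fact 3.6** (Hanson–Wright inequality, [RV13]). *There is an absolute constant $c_1>0$ such that, for every real matrix $G$ and $t>0$,*
$$\Pr\big[|x^\top Gx-\operatorname{tr}G|>t\big]\le2\exp\big(-c_1\min\{t^2/\|G\|_F^2,\ t/\|G\|\}\big).$$

In particular, $\gamma(\mathbb R^d\setminus\Omega)$ is negligible.

## 4 Gradient and Hessian

In this section we differentiate the network with respect to the distribution of its tokens. The computation is purely algebraic. Section 5 connects it to finite prompts.

### 4.1 Basic Definition

Let $\beta\in\mathbb B(r)$. Let $p,q$ be homogeneous polynomials of degrees $a,a'\in[k,3k]$, with $\|p\|,\|q\|\le1$. Put
$$\psi_t:=t_1\phi_p+t_2\phi_q+t_1t_2\phi_{pq}.$$
Replace the prompt in (2) by the measure $(1+\psi_t)\gamma$, and write $z+\widehat\Delta_l(z)$ for the position of token $z$ after $l$ layers. This gives $\widehat\Delta_0=0$ and
$$\begin{aligned}\widehat\Delta_l(z)&=\widehat\Delta_{l-1}(z)+\sum_{\ell(h)=l}C_h\,(\nabla\log Z_{l-1})\big(A_h^\top(z+\widehat\Delta_{l-1}(z))\big),\\ Z_l(\theta)&:=e^{-\theta\cdot\theta/2}\,\mathbb E\big[(1+\psi_t(x))\,e^{\theta\cdot(x+\widehat\Delta_l(x))}\big].\end{aligned}\tag{4}$$
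We take (4) as the definition of $\widehat\Delta_l$, as a formal series in $t$ modulo $t_1^2$ and $t_2^2$.

**Definition 4.1.** With $\theta_h:=A_h^\top z$, let
$$U_\beta(p,z):=\sum_hB_h\nabla p(\theta_h),$$
$$V_\beta(p,q,z):=\sum_{g\prec h}B_h\Big(\nabla^2p(\theta_h)A_h^\top C_g\nabla q(\theta_g)+\nabla^2q(\theta_h)A_h^\top C_g\nabla p(\theta_g)\Big).$$

### 4.2 High Degree Separates the Layers

**Lemma 4.2.**

- *Part 1. We have $\widehat\Delta_l=t_1u_l+t_2v_l+t_1t_2w_l$, where $u_l,v_l,w_l$ are polynomial maps of degrees at most $a-1$, $a'-1$ and $a+a'-3$.*
- *Part 2. Let $\bar u_l,\bar v_l,\bar w_l$ be their homogeneous parts of exactly these degrees. For $z\in\Omega$,*
$$|M\bar u_L(z)-U_\beta(p,z)|+|M\bar w_L(z)-V_\beta(p,q,z)|\le\mathrm{poly}\cdot\alpha^{k-1}.$$

*Proof.* **Proof of Part 1.** Suppose the claim holds at level $l$, and drop that index. By Fact 3.4, $\log Z=t_1P+t_2Q+t_1t_2R$, where
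$$P=p+\mathbb E[\theta\cdot u],\qquad Q=q+\mathbb E[\theta\cdot v],$$
$$R=\mathbb E[\theta\cdot w]+\operatorname{Cov}(\phi_p,\theta\cdot v)+\operatorname{Cov}(\phi_q,\theta\cdot u)+\operatorname{Cov}(\theta\cdot u,\theta\cdot v).$$
Here $u,v,w,\phi_p,\phi_q$ are evaluated at $\theta+x$. The term $\phi_{pq}$ in $\psi_t$ has cancelled the term $-pq$ produced by the logarithm.

For polynomials $f,f'$, the covariance of $f(\theta+x)$ and $f'(\theta+x)$ is $\nabla f(\theta)\cdot\nabla f'(\theta)$ plus terms of degree at most $\deg f+\deg f'-3$. Hence $P,Q,R$ have degrees at most $a$, $a'$ and $a+a'-2$. Their parts of these degrees are
$$\begin{gathered}\bar P=p+\theta\cdot\bar u,\qquad \bar Q=q+\theta\cdot\bar v,\\ \bar R=\theta\cdot\bar w+\theta^\top D\bar v\,\nabla p+\theta^\top D\bar u\,\nabla q+(D\bar u^\top\theta)\cdot(D\bar v^\top\theta).\end{gathered}\tag{5}$$
Expanding (4), with sums over the heads of layer $l+1$, gives
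$$\begin{aligned}u_{l+1}(z)&=u_l(z)+\sum_hC_h\nabla P_l(\theta_h),\\ w_{l+1}(z)&=w_l(z)+\sum_hC_h\big(\nabla R_l(\theta_h)+\nabla^2P_l(\theta_h)A_h^\top v_l(z)+\nabla^2Q_l(\theta_h)A_h^\top u_l(z)\big).\end{aligned}\tag{6}$$
The formula for $v_{l+1}$ is like that for $u_{l+1}$. The degree bounds follow, and (6) also holds with bars on all the polynomials.

**Proof of Part 2.** Let $\eta:=d^c\alpha^{k-1}$, which is $o(1)$ for large $k$. Suppose $\|\bar u_j\|,\|\bar v_j\|,\|\bar w_j\|\le1$ for all $j<l$. By (5) and Fact 3.5, the polynomials $\bar P_j,\bar Q_j,\bar R_j$ have norm $O(1)$.

For $|z|\le1$ we have $|\theta_h|\le2\alpha$. So each summand in the barred form of (6) is $O(\|C_h\|\alpha^{k-1})$. Summing over the first $l$ layers and using $\sum_h\|C_h\|\le2d^c$ gives
$$\|\bar u_l\|,\ \|\bar v_l\|,\ \|\bar w_l\|=O(\eta),$$
with a constant independent of $l$. This closes the induction. By (5), the norms $\|\bar P_l-p\|$, $\|\bar Q_l-q\|$ and $\|\bar R_l\|$ are all $O(\eta)$.

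Now let $z\in\Omega$, so that $|\theta_h|=O(1)$. The first line of (6) gives
$$\bar u_l(z)=\sum_{\ell(g)\le l}C_g\nabla p(\theta_g)+O(d^c\eta),$$
and similarly for $\bar v_l$. Substituting into the second line gives $\bar w_L(z)=M^{-1}V_\beta(p,q,z)+O(d^{2c}\eta)$. Multiplying by $M$ completes the proof. ∎

## 5 The Network is Stable

We now show that a long finite prompt has nearly the same derivatives. For the analysis we use a clipped version of (2), which agrees with (2) on almost all prompts.

### 5.1 Basic Definition

Let $T:=(c+1)\log d$. Take a bounded measurable map $\Delta:\Omega\to\mathbb C^d$ and a complex measure $\mu$ on $\Omega$. Write $\tilde x=x+\Delta(x)$, and set
$$\kappa_h(z,x):=\exp\big(\min\{z^\top A_h^*x,\,T\}+\tilde z^\top A_h\tilde x-z^\top A_h^*x\big),$$
$$\rho_h(\Delta,\mu,A_h)(z):=\frac{\int\kappa_h(z,x)\,\tilde x\,d\mu(x)}{\int\kappa_h(z,x)\,d\mu(x)}-A_h^\top\tilde z.$$
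Given bounded forcing terms $f_l:\Omega\to\mathbb C^d$, define $\Delta_l=\Delta_l(\mu,\beta,f)$ by
$$\Delta_0=0,\qquad \Delta_l=\Delta_{l-1}+\sum_{\ell(h)=l}C_h\,\rho_h(\Delta_{l-1},\mu,A_h)+f_l.\tag{7}$$

**Definition 5.1.** A positive measure $\hat\mu$ on $\Omega$ of mass at most one is *typical* if
$$\Big|\int e^{\min\{\theta\cdot x,\,T\}+\eta\cdot x}\,x^I\,d\hat\mu(x)-\mathbb E\big[e^{(\theta+\eta)\cdot x}x^I\big]\Big|\le n^{-1/4}\tag{8}$$
for all real $\theta$ with $|\theta|\le3c$, all complex $\eta$ with $|\eta|\le1/d$, and all monomials $x^I$ of degree at most $7k$.

For a prompt $X$, let $\hat\mu_X:=\frac1n\sum_{j\notin\{2,3\}}\mathbf 1[x_j\in\Omega]\,\delta_{x_j}$. The prompt is *good* if all its tokens lie in $\Omega$, all the logits $x_i^\top A_h^*x_j$ are at most $T$, and $\hat\mu_X$ is typical.

On a good prompt nothing is clipped. So (7), with $\mu=\frac1n\sum_j\delta_{x_j}$ and $f=0$, gives $\xi_i^l=x_i+\Delta_l(x_i)$.

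**Lemma 5.2.** *The restriction $\gamma|_\Omega$ is typical. A Gaussian prompt is good except with negligible probability.*

*Proof.* For $|\theta|\le3c$, the event that $x\notin\Omega$ or $\theta\cdot x>T$ has negligible probability. By Cauchy–Schwarz, $\gamma|_\Omega$ satisfies (8) with negligible error. The same tail bound controls the logits with $i\ne j$. For $i=j$, use Fact 3.6 with $t=\log d$ and the bound on the trace.

On $\Omega$, the integrands in (8) are bounded by $\mathrm{poly}_k$ and are $\mathrm{poly}_k$-Lipschitz in $(\theta,\eta)$. Apply Hoeffding's inequality on a net of size $e^{O(d\log n)}$. Except with negligible probability, all these integrals against $\hat\mu_X$ are within $\mathrm{poly}_k\cdot n^{-1/2}$ of those against $\gamma|_\Omega$. ∎

### 5.2 Bounded Derivatives

**Lemma 5.3.** *The radius $r=1/\mathrm{poly}$ can be chosen so that the following holds for every typical $\hat\mu$. On the region*
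$$\|\mu-\hat\mu\|<2r,\qquad \beta\in\mathbb B(2r),\qquad \max_l\|f_l\|_\infty<2r,$$
*each $\Delta_l$ is holomorphic in $(\mu,\beta,f)$, and $\|\Delta_l\|_\infty\le1$. On the region with $r$ in place of $2r$, its derivatives of order at most three are bounded by $\mathrm{poly}$.*

*Proof.* Consider $\rho_h$ near the center $(0,\hat\mu,A_h^*)$, and write $\theta=A_h^{*\top}z$. By (8), the denominator at the center is at least $1/2$.

Move each argument by at most $d^{-c-2}$. Then $\kappa_h$ changes by a factor $1+o(1)$, and $|\kappa_h|\le2d^{c+1}$. So the denominator keeps modulus at least $1/4$. Thus $\rho_h$ is holomorphic and bounded by $\mathrm{poly}$ on this ball. By Fact 3.5, its first two derivatives are bounded by $\mathrm{poly}$ on the ball of half the radius.

At the center, let $\pi$ be the probability measure proportional to $\kappa_h(z,\cdot)\hat\mu$. By (8), its mean is within $\mathrm{poly}\cdot n^{-1/4}$ of $\theta$, and its covariance is at most $2I$. The derivative of $\rho_h$ with respect to $\Delta$, in a direction $H$, is
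$$\mathbb E_\pi[H(x)]+\operatorname{Cov}_\pi\big(x,\ \theta\cdot H(x)\big)+\big(\operatorname{Cov}_\pi(x)-I\big)A_h^{*\top}H(z).$$
By Cauchy–Schwarz, its norm is at most $(2+3\sqrt2\,c)\|H\|_\infty$. The bound on the second derivative now gives a radius $r_1=1/\mathrm{poly}$ within which
$$\|\rho_h(\Delta,\mu,A_h)\|_\infty\le6c\,\|\Delta\|_\infty+\mathrm{poly}\cdot\big(\|\mu-\hat\mu\|+\|A_h-A_h^*\|+n^{-1/4}\big).$$
As long as $\|\Delta_{l-1}\|_\infty<r_1$, it follows that
$$\|\Delta_l\|_\infty\le(1+6c\lambda_l)\|\Delta_{l-1}\|_\infty+\mathrm{poly}\cdot(r+n^{-1/4}).$$
By (3), $\prod_l(1+6c\lambda_l)\le(2d^c)^{6c}$. Also $L\le d^c$. Hence $\|\Delta_l\|_\infty\le\mathrm{poly}\cdot(r+n^{-1/4})$, which is below $r_1$ for small $r$ and large $c'$. This closes the induction on $l$. The derivative bounds follow from Fact 3.5. ∎

### 5.3 Comparison with the Gaussian Recursion

**Lemma 5.4.** *Let $\hat\mu$ be typical, let $\beta\in\mathbb B(r)$, and put $\nu_t:=\psi_t\,\gamma|_\Omega$. Consider the Taylor coefficients of*
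$$t\mapsto\Delta_l(\hat\mu+\nu_t,\beta,0)$$
*at $1,t_1,t_2,t_1t_2$. Uniformly on $\Omega$, they are within $\mathrm{poly}_k\cdot n^{-1/4}$ of $0,u_l,v_l,w_l$. Moreover, the coefficients of the polynomials $u_l,v_l,w_l$ are at most $\mathrm{poly}_k$.*

*Proof.* Choose $\tau_0=1/\mathrm{poly}_k$ so that $\|\nu_t\|<r$ for $|t_1|,|t_2|\le\tau_0$. By Lemma 5.3 and Cauchy's formula, the four Taylor coefficients are bounded by $\tau_0^{-2}$ at every level.

We use induction on $l$. By the hypothesis, $u_j,v_j,w_j$ are bounded by $\tau_0^{-2}+1$ on $\Omega$ for $j<l$. Their degrees are bounded and $\Omega$ contains the unit ball, so their coefficients are $O(\tau_0^{-2})$. This bound does not depend on the level.

For $j\le l$, let $f_j(t)$ be the Taylor series, modulo $t_1^2$ and $t_2^2$, of
$$\widehat\Delta_j-\widehat\Delta_{j-1}-\sum_{\ell(h)=j}C_h\,\rho_h(\widehat\Delta_{j-1},\hat\mu+\nu_t,A_h).$$
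Expand the numerator and denominator of $\rho_h$ in $t$. Their four coefficients are linear combinations of the integrals in (8), taken against $\hat\mu$ or $\gamma|_\Omega$, with $\theta=A_h^{*\top}z$ and $\eta=(A_h-A_h^*)^\top z$. The weights in these combinations have total size $\mathrm{poly}_k$. The constant term of the denominator has modulus at least $1/4$.

If every integral is replaced by its Gaussian value, then $f_j$ vanishes by (4). Both measures are typical, so the coefficients of $f_j$ are at most $\mathrm{poly}_k\cdot n^{-1/4}$.

By construction, $\Delta_l(\hat\mu+\nu_t,\beta,f(t))$ equals $\widehat\Delta_l$ modulo $t_1^2$ and $t_2^2$. By Lemma 5.3, removing the forcing changes it by at most $\mathrm{poly}_k\cdot n^{-1/4}$ on $|t_1|,|t_2|\le\tau_0$. Cauchy's formula gives the claim at level $l$, with a bound independent of $l$. ∎

## 6 Estimating the Gradient and Hessian

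Call a polynomial *admissible* if all its monomials have degree in $[k,3k]$. Let $\chi_{j,z}:=\phi_f$ for $f(\theta)=(z\cdot\theta)^j/j!$. By Fact 3.4, if $u$ has degree at most $j$, then $\mathbb E[u\chi_{j,z}]$ is the degree-$j$ part of $u$ evaluated at $z$.

**Definition 6.1** (Statistics). Let $y=(y_s)_{s\in[N]}$ be any labels, and let $\operatorname{avg}$ denote the average over the $N$ examples. For homogeneous $p,q$ of degrees $a,a'\in[k,3k]$, put
$$\begin{aligned}\mathsf M[y]&:=\operatorname{avg}\ y\,x_1^\top,\\ \mathsf U[y](p,z)&:=\operatorname{avg}\ y\,\chi_{a-1,z}(x_1)\cdot n\,\phi_p(x_2),\\ \mathsf V[y](p,q,z)&:=\operatorname{avg}\ y\,\chi_{a+a'-3,z}(x_1)\cdot\big(n^2\phi_p(x_2)\phi_q(x_3)+n\,\phi_{pq}(x_2)\big).\end{aligned}$$
Extend these linearly in $p$ and in $q$ to admissible polynomials. All three statistics are linear in $y$.

Write $y(\beta):=(F_\beta(X_s))_{s\in[N]}$. The observed labels are $b=y(\beta^*)$.

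**Lemma 6.2.** *Except with negligible probability, all $N$ prompts are good, $y(\beta)$ is holomorphic on $\mathbb B(r)$, and*
$$\|\mathsf M[y(\beta)]-M\|,\quad |\mathsf U[y(\beta)](p,z)-U_\beta(p,z)|,\quad |\mathsf V[y(\beta)](p,q,z)-V_\beta(p,q,z)|\ \le\ d^{-K}$$
*simultaneously for all $\beta\in\mathbb B(r)$, all $z\in\Omega$, and all admissible $p,q$ of norm at most one.*

*Proof.* By Fact 3.5, it suffices to treat homogeneous $p,q$ and obtain error $o(d^{-K})$. Write $\hat\mu=\hat\mu_X$, $\ \sigma_j=\delta_{x_j}/n$, and $\Delta(\mu)=\Delta_L(\mu,\beta,0)(x_1)$. Define
$$F^\flat_\beta(X):=M\big(x_1+\Delta(\hat\mu+\sigma_2+\sigma_3)\big)$$
if $x_1,x_2,x_3\in\Omega$ and $\hat\mu$ is typical, and $F^\flat_\beta(X):=0$ otherwise.

By Lemma 5.3, $F_\beta^\flat$ is holomorphic in $\beta$, bounded by $\mathrm{poly}$, and $\mathrm{poly}$-Lipschitz on $\mathbb B(r)$. It equals $F_\beta$ on good prompts. By Lemma 5.2 and a union bound, we may use it in place of $F_\beta$.

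*Expectations.* Condition on all tokens except $x_2$ and $x_3$, with $x_1\in\Omega$ and $\hat\mu$ typical. For $x_2,x_3\in\Omega$, Lemma 5.3 gives
$$\Delta(\hat\mu+\sigma_2+\sigma_3)-\Delta(\hat\mu+\sigma_3)=n^{-1}D\Delta(\hat\mu)[\delta_{x_2}]+O(\mathrm{poly}\cdot n^{-2}),$$
$$\begin{aligned}&\Delta(\hat\mu+\sigma_2+\sigma_3)-\Delta(\hat\mu+\sigma_2)-\Delta(\hat\mu+\sigma_3)+\Delta(\hat\mu)\\&\qquad=n^{-2}D^2\Delta(\hat\mu)[\delta_{x_2},\delta_{x_3}]+O(\mathrm{poly}\cdot n^{-3}).\end{aligned}$$
Use the first identity for the tests $n\phi_p(x_2)$ and $n\phi_{pq}(x_2)$. Use the second for the test $n^2\phi_p(x_2)\phi_q(x_3)$.

The polynomials $\phi_p,\phi_q,\phi_{pq}$ have mean zero, so their integrals over $\Omega$ are negligible. Hence a term that does not depend on every tested token contributes a negligible amount.

Differentiating (7) shows that $D\Delta(\hat\mu)[\nu]$ and $D^2\Delta(\hat\mu)[\nu,\nu']$ are integrals of bounded kernels against $\nu$ and $\nu\otimes\nu'$. We may therefore integrate over $x_2,x_3$ inside the derivatives. Write $\nu_p=\phi_p\gamma|_\Omega$. Apart from the factor $\chi(x_1)$, the conditional expectations of the summands of $\mathsf U$ and $\mathsf V$ are within $\mathrm{poly}_k/n$ of
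$$M\,D\Delta(\hat\mu)[\nu_p]\qquad\text{and}\qquad M\big(D^2\Delta(\hat\mu)[\nu_p,\nu_q]+D\Delta(\hat\mu)[\nu_{pq}]\big).$$
These are $M$ times the coefficients of $t_1$ and $t_1t_2$ in Lemma 5.4. So they are within $\mathrm{poly}_k\cdot n^{-1/4}$ of $Mu_L(x_1)$ and $Mw_L(x_1)$.

Now multiply by $\chi(x_1)$ and average over the remaining tokens. The coefficients of $u_L$ and $w_L$ are at most $\mathrm{poly}_k$, so the excluded events contribute a negligible amount. Thus the expectations of $\mathsf U$ and $\mathsf V$ are within $\mathrm{poly}_k\cdot n^{-1/4}$ of $M\bar u_L(z)$ and $M\bar w_L(z)$. Likewise, the bound on the constant coefficient in Lemma 5.4 shows that the expectation of $\mathsf M$ is within $\mathrm{poly}_k\cdot n^{-1/4}$ of $M$.

*Concentration.* Expand each statistic in the coefficients of $p,q$ and the monomials of $z$. This gives $\mathrm{poly}_k$ averages. Their summands are bounded by $n^2\mathrm{poly}_k$ and are $n^2\mathrm{poly}_k$-Lipschitz in $\beta$. Apply Hoeffding's inequality on a net of $\mathbb B(r)$ of size $e^{\mathrm{poly}\cdot\log n}$. Since $N=n^6$, all deviations are at most $\mathrm{poly}_k/n$, except with negligible probability.

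With Lemma 4.2, the total error is $\mathrm{poly}\cdot\alpha^{k-1}+\mathrm{poly}_k\cdot n^{-1/4}$. Choosing $k$ and then $c'$ large makes it $o(d^{-K})$. ∎

From now on we assume the event of Lemma 6.2. Since its bounds are uniform, $p$, $q$ and $z$ may depend on the data. We also take $k$ so large that $\alpha^{(k-2)/2}\le d^{-K}$.

## 7 Recovering the Heads and the Layers

In this section $A_h,B_h,C_h$ denote the true values.

### 7.1 Helpful Lemma

Call real vectors $\theta_1,\dots,\theta_m$ *separated* if $1/(4c)\le|\theta_h|\le4c$ for all $h$, and $|\theta_g\cdot\theta_h|\le\sqrt\alpha$ for $g\ne h$.

**Lemma 7.1** (Localization). *Let the $\theta_h$ be separated and let $j\in\{1,2\}$. Let $f$ be a polynomial of degree at most $j$ with $\|f\|=O(1)$. For each $h$ there is an admissible polynomial*
$$p(\theta)=\big(\theta\cdot\theta_h/|\theta_h|^2\big)^k f'(\theta),\qquad \deg f'\le j,\qquad \|f'\|=O(1),$$
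*whose derivatives of orders $0,\dots,j$ agree with those of $f$ at $\theta_h$, and are $O(d^{-K})$ at every other $\theta_g$.*

*Proof.* Let $f'$ be the Taylor polynomial of order $j$, at $\theta_h$, of $f(\theta)\,(\theta\cdot\theta_h/|\theta_h|^2)^{-k}$. At any other $\theta_g$, every term of a derivative of order at most two keeps at least $k-2$ factors of size $O(\sqrt\alpha)$. ∎

We call $p$ the *localization of $f$ at $h$*. We use $j=2$ unless stated otherwise.

### 7.2 Recovering the Heads

Draw independent vectors $z_0,\zeta_0,\omega\sim\gamma$. With probability at least $1-1/(2d)$, the following hold.

- All three vectors have norm at most $1.5\sqrt d$.
- Each $z_0^\top A_gA_h^\top z_0$ is within $\alpha\log^2d$ of $\langle A_g,A_h\rangle$. This is Fact 3.6, since $\|A_gA_h^\top\|_F\le c\alpha$.
- The numbers $z_0^\top A_h\zeta_0$ are pairwise $1/\mathrm{poly}$ apart, and $|B_h^\top\omega|\ge1/\mathrm{poly}$. This is anti-concentration of a Gaussian variable, since $|(A_g-A_h)^\top z_0|\ge1/c$ for $g\neq h$ and $\|B_h\|\ge1/\mathrm{poly}$.

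For $i\in[d]$, put $z_i:=z_0+\tau e_i$ and $\zeta_i:=\zeta_0+\tau e_i$, where $\tau=1/\mathrm{poly}$ is small. Then for all $0\le i,j\le d$, we have $z_i\in\Omega$ and the vectors $A_h^\top z_i$ are separated. Moreover, the numbers
$$s_h(i,j):=z_i^\top A_h\zeta_j,\qquad h\in[m],$$
are $1/\mathrm{poly}$ apart, and their order does not depend on $(i,j)$.

**Lemma 7.2.** *In polynomial time one can compute a real $\beta_0=(\widehat M,(\widehat A_h,\widehat B_h)_h)$ such that, after relabeling the heads, $|\beta_0-\beta^*|\le\mathrm{poly}\cdot d^{-K/2}$.*

*Proof.* Take $\widehat M=\mathsf M[b]$. Fix $(i,j)$, and put $\theta_h=A_h^\top z_i$ and $\omega_h=B_h^\top\omega$. Let
$$\Phi(\theta):=(\theta^{\otimes k},\theta^{\otimes(k+1)}).$$
Let $Z$ be the matrix whose $2m$ columns are the vectors $\Phi(\theta_h)$, followed by the directional derivatives $\partial_{\omega_h}\Phi(\theta_h)$.

*Conditioning.* Clearly $\|Z\|\le\mathrm{poly}$. Apply the first-order case of Lemma 7.1 to $1$ and to $\omega_h\cdot(\theta-\theta_h)/|\omega_h|$. Each resulting polynomial is the inner product of $\Phi$ with a vector of norm $O(1)$. Divide the vectors of the second kind by $|\omega_h|$, and use all $2m$ vectors as the rows of a matrix $Y$. Then $\|Y\|\le\mathrm{poly}$ and $\|YZ-I\|\le\mathrm{poly}\cdot d^{-K}$. Hence $\sigma_{\min}(Z)\ge1/\mathrm{poly}$.

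*The pencil.* For an affine function $f$, apply $\omega^\top U_{\beta^*}(\cdot,z_i)$ entrywise to the matrix $f\Phi\Phi^\top$. By the product rule, the result is
$$H_f=Z\begin{pmatrix}D'&D\\D&0\end{pmatrix}Z^\top,\qquad D=\operatorname{diag}(f(\theta_h)),\quad D'=\operatorname{diag}(\partial_{\omega_h}f).$$
We use $f=1$ and $f(\theta)=\zeta_j\cdot\theta+\Gamma$, where $\Gamma=\mathrm{poly}$ makes every $f(\theta_h)$ at least one. Then
$$G:=H_fH_1^+=Z\begin{pmatrix}D&D'\\0&D\end{pmatrix}Z^+.$$
The nonzero eigenvalues of $G$ are the numbers $s_h(i,j)+\Gamma$, each with multiplicity two.

*Perturbation.* For unit vectors $v,v'$, the polynomial $f\,(v\cdot\Phi)(v'\cdot\Phi)$ is admissible and has norm at most $\mathrm{poly}$. So Lemma 6.2 gives $H_f$ and $H_1$ up to spectral error $\mathrm{poly}\cdot d^{-K}$.

The matrix $H_1$ has rank $2m$, and its least nonzero singular value is at least $1/\mathrm{poly}$. Truncate its estimate to rank $2m$. Matrices $H,H'$ of equal rank satisfy $\|H'^+-H^+\|\le2\|H^+\|\|H'^+\|\|H'-H\|$ [Wed73]. We therefore obtain $G$ up to error $\mathrm{poly}\cdot d^{-K}$.

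By the block form of $G$, its resolvent has norm at most $\mathrm{poly}/\delta^2$ at distance at least $\delta$ from the spectrum, for $\delta\le1$. Take $\delta=\mathrm{poly}\cdot d^{-K/2}$. The discs of radius $\delta$ about the distinct eigenvalues are disjoint. No eigenvalue crosses their boundaries along the segment from $G$ to its estimate.

Sorting the $2m$ eigenvalues of largest real part thus gives every $s_h(i,j)$ to within $\delta$. The labels $h$ are consistent across all $(i,j)$, because the order is the same. Finally,
$$(A_h)_{ij}=\tau^{-2}\big(s_h(i,j)-s_h(i,0)-s_h(0,j)+s_h(0,0)\big),$$
which gives $\widehat A_h$.

*The value matrices.* For each $i$, the vectors $\widehat A_h^\top z_i$ are still separated. Let $q_{h,j}$ be the localization at $h$ of $e_j\cdot\theta$, with respect to the vectors $\widehat A_g^\top z_0$. Then $\mathsf U[b](q_{h,j},z_0)$ is within $\mathrm{poly}\cdot d^{-K/2}$ of $B_he_j$. Take it as column $j$ of $\widehat B_h$. ∎

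### 7.3 Recovering the Layers

Let $j_0$ index a longest column of $\widehat B_h$, and put
$$\mathcal Y_h:=\{e_{j_0}\}\cup\{e_{j_0}+e_j/2:\ j\ne j_0\}.$$
This is a basis with condition number at most $\mathrm{poly}$, and $|\widehat B_hv|\ge1/\mathrm{poly}$ for every $v\in\mathcal Y_h$. For such $v$, let $p_{h,v,i}$ be the localization at $h$ of
$$\tfrac12\big(v\cdot(\theta-\widehat A_h^\top z_i)\big)^2,$$
with respect to the vectors $\widehat A_g^\top z_i$.

**Lemma 7.3.** *The layer map $\ell$ can be computed exactly in polynomial time.*

*Proof.* Let $g\ne h$, and take $p=p_{h,v,0}$ and $q=q_{g,j}$. Evaluate their gradients and Hessians at the true nodes $\theta_{h'}=A_{h'}^\top z_0$. Up to error $\mathrm{poly}\cdot d^{-K/2}$, we have $\nabla^2p(\theta_h)=vv^\top$ and $\nabla q(\theta_g)=e_j$, and all the others vanish. By Lemma 6.2,
$$\mathsf V[b](p,q,z_0)=\mathbf 1[g\prec h]\,(v^\top A_h^\top C_ge_j)\,B_hv+O(\mathrm{poly}\cdot d^{-K/2}).$$
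As $v$ and $j$ vary, this gives the matrix $\mathbf 1[g\prec h]A_h^\top C_g$ to within $\mathrm{poly}\cdot d^{-K/2}$.

Draw an edge $g\to h$ if the estimate has norm at least $d^{-3c}/2$. For large $K$, every edge goes to a strictly later layer. If $\ell(h)=l$ and $\ell(g)=l-1$, then
$$A_h^\top C_g=M_{l-1}^\top\Theta_h^\top W_gM_{l-2}.$$
By the coupling and growth conditions, every head in a layer $l\ge2$ therefore receives an edge from layer $l-1$. So $\ell(h)$ is the number of vertices on a longest path ending at $h$. ∎

## 8 Approximate Newton Method

The error of $\beta_0$ is limited by the fixed values of $k$ and $n$. Now that $\ell$ is known, we can evaluate $y(\beta)$ for any real $\beta$ near $\beta^*$. We use this to remove the error, without new data.

**Lemma 8.1.** *One can construct in polynomial time an affine map $\Psi$ from labels to parameters such that the iteration*
$$\beta_{t+1}=\beta_t-\big(\Psi(y(\beta_t))-\Psi(b)\big)\tag{9}$$
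*satisfies $|\beta_{t+1}-\beta^*|\le\frac12|\beta_t-\beta^*|$ for all $t\ge0$.*

*Proof.* Define $\Psi(y)=(M',(A_h',B_h')_h)$ as follows. Put $M'=\mathsf M[y]$ and $B_h'e_j=\mathsf U[y](q_{h,j},z_0)$. For $v\in\mathcal Y_h$ and $0\le i\le d$, put
$$\pi_{h,v,i}:=\frac{(\widehat B_hv)\cdot\mathsf U[y](p_{h,v,i},z_i)}{|\widehat B_hv|^2}.$$
Let $A_h'$ be the solution of
$$e_i^\top(A_h'-\widehat A_h)v=(\pi_{h,v,i}-\pi_{h,v,0})/\tau,\qquad i\in[d],\ v\in\mathcal Y_h.$$

Let $\beta\in\mathbb B(r)$ and $y=y(\beta)$. Apply Lemma 6.2, and expand each gradient in $U_\beta$ to first order about the node $\widehat A_g^\top z_i$. By Lemma 7.1, up to errors $\mathrm{poly}\cdot(|\beta-\beta_0|^2+d^{-K})$,
$$\mathsf U[y](q_{h,j},z_0)=B_he_j,\qquad \mathsf U[y](p_{h,v,i},z_i)=\big(z_i^\top(A_h-\widehat A_h)v\big)\,\widehat B_hv.$$
So the holomorphic map $E(\beta):=\Psi(y(\beta))-\beta$ satisfies
$$|E(\beta)|\le\Lambda\,\big(|\beta-\beta_0|^2+d^{-K}\big)$$
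for some $\Lambda=\mathrm{poly}$. In particular, $\Lambda$ does not depend on $K$.

Put $r':=\min\{r,1/(32\Lambda)\}$. Choose $K$ so large that $|\beta_0-\beta^*|\le r'/4$ and $\Lambda d^{-K}\le r'/8$. Then $|E|\le r'/4$ on $\mathbb B(r')$. By Fact 3.5, $\|DE\|\le1/2$ on $\mathbb B(r'/2)$. Since $b=y(\beta^*)$, the update (9) gives
$$\beta_{t+1}-\beta^*=E(\beta^*)-E(\beta_t).$$
The claim follows by induction on $t$. ∎

## 9 Main Result

**Algorithm 1** (Deep soft-residual regression). The input is $m$, $\epsilon$, and the examples $(X_s,b_s)_{s\in[N]}$.

1. Draw $z_0,\zeta_0,\omega$, and compute $\beta_0$ from $\mathsf M[b]$ and $\mathsf U[b]$ (Lemma 7.2).
2. Compute the layer map from $\mathsf V[b]$ (Lemma 7.3).
3. Run $O(L\log d+\log(1/\epsilon))$ steps of the iteration (9).
4. Put $C_h=M^{-1}B_h$, and return the weights $(\widehat\Theta_h,\widehat W_h)$ given by (1).

**Theorem 9.1** (Main theorem). *For every $c\ge2$ there is $c_0$ such that the following holds for every integer constant $c'\ge c_0$ and all sufficiently large $d$. Let $F$ be a $c$-regular network with $m$ heads. Let $X_1,\dots,X_N$ be independent Gaussian prompts of length $n=d^{c'}$, where $N=n^6$, and let $b_s=F(X_s)$.*

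*With probability at least $1-1/d$, for every $\epsilon\in(0,0.1)$, Algorithm 1 runs in time $(d\log(1/\epsilon))^{O(1)}$ and returns a network $\widehat F$ with these properties.*

- *Part 1. After relabeling the heads, $\widehat F$ has the layer map of $F$, and $\|\widehat\Theta_h-\Theta_h\|,\|\widehat W_h-W_h\|\le\epsilon$ for all $h$.*
- *Part 2. We have $|\widehat F(X)-F(X)|\le\epsilon$ for every prompt $X$, of any length, whose tokens have norm at most $d^c$. In particular, the loss in Definition 1.4 is at most $\epsilon^2$.*

*The exponent in the running time depends only on $c$ and $c'$.*

*Proof.* The events of Lemma 6.2 and Section 7.2 hold together with probability at least $1-1/d$. They do not depend on $\epsilon$.

**Proof of Part 1.** Lemma 7.3 gives the layer map, and Lemma 8.1 gives $|\beta_t-\beta^*|\le2^{-t}$. By (3), all products of consecutive factors $I-\sum C_gA_g^\top$ in (1) have norm at most $\mathrm{poly}$. Telescoping shows that each $M_l^{-1}$ is computed to within $\mathrm{poly}\cdot2^{-t}$. Since $\|M_l^{\pm1}\|\le d^c$, the same bound holds for $M_l$, $\Theta_h$ and $W_h$ once $2^{-t}\le1/\mathrm{poly}$.

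**Proof of Part 2.** By (2), on such a prompt the true network satisfies
$$\max_i|\xi_i^l|\le d^c\prod_j(1+2\lambda_j)\le\mathrm{poly}.$$
So its tokens $x_i^l=M_l\xi_i^l$ are bounded by $\mathrm{poly}$. By (1), so are its weights.

Changing the logits by $\delta$ in $\ell_\infty$ changes a softmax vector by at most $2\delta$ in $\ell_1$. Hence, on tokens of this size, one layer is $\mathrm{poly}$-Lipschitz in its weights and in the norm $\max_i|x_i|$, whatever the prompt length. By induction on the layers, the output error is at most $d^{O(L)}2^{-t}$. This is below $\epsilon$ after step 3. The training prompts are good, so their tokens have norm at most $2\sqrt d\le d^c$.

**Running time.** Steps 1 and 2 form polynomially many averages and solve linear algebra problems of size $\mathrm{poly}_k$ to inverse-polynomial accuracy. Each step of (9) evaluates the network on the $N$ prompts and applies $\Psi$, whose linear part has norm $d^{O(1)}$. By the contraction, a rounding error $\delta\le r'/8$ in each step adds at most $2\delta$ to the final error. It therefore suffices to read the data and run the iteration with $O(L\log d+\log(1/\epsilon))$ bits. ∎

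## 10 Conclusion

We have shown that regression with a regular deep residual softmax network can be solved globally, in polynomial time, from random examples. Each of the two components has a role in the proof. The softmax lets a head respond to polynomials of every degree in the tokens. The residual connection carries that response from any layer directly to the output.

Several questions remain. Our normal form needs the tokens to stay nearly Gaussian, so nonlinear feed-forward sublayers and causal masks call for new ideas. We do not know whether short prompts suffice. It is also open whether gradient descent finds the solution that our algorithm finds.

## References

- [BB25] E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. Preprint, 2025.
- [BSHK26] S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. ICML 2026.
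- [CACP25] V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep Transformers. Preprint, 2025.
- [CKM21] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.
- [CL25] S. Chen, Y. Li. Provably learning a multi-head attention layer. STOC 2025.
- [DCL21] Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML 2021.
- [DLS23] Y. Deng, Z. Li, Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411.
- [DSV23a] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.
- [DSV23b] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
- [E26a] Extracting parameters from deep Transformers. arXiv:2612.10685.
- [E26b] Full-parameter extraction of GPT-2. arXiv:2612.10948.
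- [E27] Full-parameter extraction of GPT-2-style Transformers under finite-precision discrete-token queries. arXiv:2612.48674.
- [ENO+21] N. Elhage, N. Nanda, C. Olsson, et al. A mathematical framework for Transformer circuits. Transformer Circuits Thread, 2021.
- [GLPR23] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794.
- [GSB26] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
- [HS90] Y. Hua, T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. IEEE Trans. Acoust. Speech Signal Process. 38, 1990.
- [HZRS16] K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. CVPR 2016.
- [JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.
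- [Mou18] B. Mourrain. Polynomial-exponential decomposition from moments. Found. Comput. Math. 18, 2018.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18, 2013.
- [SWY23] Z. Song, W. Wang, J. Yin. A unified scheme of ResNet and softmax. arXiv:2309.13482.
- [vM47] R. von Mises. On the asymptotic distribution of differentiable statistical functions. Ann. Math. Statist. 18, 1947.
- [VWB16] A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS 2016.
- [Wed73] P.-Å. Wedin. Perturbation theory for pseudo-inverses. BIT 13, 1973.
- [Y+25] M. Yau et al. Learning linear attention in polynomial time. 2025.
- [KK26] S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294.
- [ZCD26] J. Zheng, Z. Chen, X. Dong. Cryptanalytic extraction on a single full Transformer block with arbitrary precision. arXiv:2611.39341.

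## A Random Heads are Regular

**Lemma A.1.** *Fix $a\ge1$, and let $m\le d^a$ and $d^{1/a}\le d_0\le d$. Let the $W_h$ be any fixed matrices with*
$$\|W_h\|\ge d^{-a},\qquad \sum_h\|W_h\|\le\frac{\sqrt{d_0}}{100},\qquad \prod_l\Big(1+\sum_{\ell(h)=l}\|W_h\|\Big)\le d^a.$$
*Let $\Theta_h=\mathsf Q_h^\top\mathsf K_h/\sqrt{d_0}$, where all the matrices $\mathsf Q_h,\mathsf K_h\in\mathbb R^{d_0\times d}$ have independent $\mathcal N(0,1/d)$ entries. Then, for a constant $c$ depending only on $a$, the network is $c$-regular except with negligible probability.*

*Proof.* All the bounds below fail with negligible probability. Standard Gaussian concentration gives $\|\mathsf Q_h\|,\|\mathsf K_h\|\le3$, so $\|\Theta_h\|\le9/\sqrt{d_0}$. Applying Fact 3.6 first to $\mathsf Q_h$ and then to $\mathsf K_h$ gives $1/2\le\|\Theta_h\|_F\le2$. In the same way, $|\Theta_h^\top v|\ge1/(2\sqrt d)$ for any fixed unit vector $v$. Taking $v$ to be a top left singular vector of $W_g$ proves the coupling condition.

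Suppose $\|M_j-I\|\le1/2$ for all $j<l$. By Definition 3.1,
$$\|M_l-I\|\le(3/2)^3\sum_h\|W_h\|\,\|\Theta_h\|\le1/2.$$
By induction this holds for all $l$. Hence
$$\|C_h\|\le3\|W_h\|,\qquad 1/8\le\|A_h\|_F\le5,\qquad \|A_h\|\le21/\sqrt{d_0}.$$
This proves the growth condition and the norm bounds in the scale condition.

Finally, fix $h$ with $\ell(h)=l$. Let $G$ be either $I$, or $A_g$ for some $g\ne h$ with $\ell(g)\le l$. The matrix $G':=M_{l-1}GM_{l-1}^\top$ is independent of $\Theta_h$, and $\langle A_h,G\rangle=\langle\Theta_h,G'\rangle$. Given $G'$, this is a centered Gaussian quadratic form of variance $\|G'\|_F^2/d^2$. By Fact 3.6, its absolute value is at most $\|G'\|_F\log^2d/d$. Therefore
$$|\operatorname{tr}A_h|=O(d^{-1/2}\log^2d),\qquad |\langle A_g,A_h\rangle|=O(d^{-1}\log^2d).$$
These give the trace bound and incoherence. ∎
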